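# Optimal Stopping before Memorization in the Hidden Manifold Model: Examples and Sharp Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study three characteristic times of a Diffusion Model driven by the empirical score: the onset time $t_o$, the collapse time $t_c$, and the time $t_g$ that minimizes the Kullback–Leibler divergence from the data. The training set consists of $P=e^{\alpha N}$ points of the Hidden Manifold Model with a Lipschitz activation and latent dimension $\alpha_DN$, where $0<\alpha_D<1$ and $N\to\infty$. From computations for linear and tanh activations, Achilli et al. concluded that $t_g<t_c<t_o$. We show that this ordering can fail within their model, and we determine by how much. For an activation with $k$ monotone pieces, let $\beta$ be the smaller of $\alpha$ and $\frac{\alpha_D}{1-\alpha_D}\log(240k/\alpha_D^2)$. We prove that $t_g/t_c\le2\sinh2\beta$, and that $t_g/t_o$ is at most $2\beta$ for $\beta\le1/2$ and at most $e^{2\beta-1}$ for $\beta\ge1/2$. For every $\beta$, oscillating activations that depend on $\alpha_D$ attain the second bound as $\alpha_D\to0$, and come within an additive $1$ of the first. In particular, the best stopping time can precede the onset of memorization if and only if $\alpha>1/2$. For monotone activations, $t_g<t_c$ holds for every $\alpha$ once $\alpha_D\le1/60$.

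## 1 Introduction

Generative diffusion produces samples by reversing a noising process [15]. When the drift is the score of the noised training set, the reverse process ends on a training point. Biroli et al. [2] located the collapse time $t_c$, below which trajectories are captured, by means of a Random Energy Model (REM). Lucibello and Mézard [14] used the same tool to decide when stored patterns are attractors of a dense associative memory.

Our starting point is the work of Achilli, Ambrogioni, Lucibello, Mézard and Ventura [1] on the Hidden Manifold Model (HMM) [7]. They introduce an onset time $t_o$, below which typical training points are attractors, and a generalization time $t_g$, at which the noised training set is closest to the data in Kullback–Leibler (KL) divergence. They state that $t_g<t_c$ for all $\alpha$ and $\alpha_D$, so that the best generalization lies inside the memorization phase, and that $t_g/t_c\to0$ as $\alpha_D\to0$. The evidence is a numerical solution of the REM and replica equations for two activations.

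Related work points in the same direction. Biroli and Mézard [3] find the optimal bandwidth of a kernel estimator in the glassy phase, under a condition on a rate function that Gaussian data satisfy. Hunt, Kamb and Ganguli [11] characterize collapse by mutual information for general data, and explain $t_g<t_c$ by a local argument at the transition. George, Veiga and Macris [6] compute $t_c$ in the HMM for general activations. We know of no earlier HMM in which the ordering fails, and of no earlier bound on $t_g/t_c$ that is uniform in the activation.

Here we find how far the ordering extends over Lipschitz activations, without using replicas. The paper is structured as follows.

- Sections 2 and 3 define the model, the three times, and a parameter $\beta$ that combines the sample size with the number of oscillations of the activation.
- Section 4 gives two tools. One bounds the effective dimension of the manifold at all scales. The other builds manifolds that behave like random codes with prescribed rare components.
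- Section 5 shows that $t_c\le t_o\le4t_c$ with optimal constants. The inequalities follow from entropy bounds of Kolchinsky and Tracey [12]; our contribution there is their sharpness in the HMM.
- Section 6 contains the main results. With
$$\Psi(\beta)=\begin{cases}2\beta,&\beta\le1/2,\\ e^{2\beta-1},&\beta\ge1/2,\end{cases}$$
 1. every model satisfies $t_g\le2\sinh(2\beta)\,t_c$ and $t_g\le\Psi(\beta)\,t_o$;
 2. for every $\alpha$ there are models with $\alpha_D\to0$ and $\beta\to\alpha$ in which $t_g/t_c\to e^{2\alpha}-1$ and $t_g/t_o\to\Psi(\alpha)$.

## 2 The Data Model

Fix $\alpha>0$ and $a=\alpha_D\in(0,1)$. Let $D=\lfloor aN\rfloor$ and $P=\lceil e^{\alpha N}\rceil$. A data point is
$$X=g(Fz/\sqrt D),\qquad z\sim\mathcal N(0,I_D),$$
where $F\in\mathbb R^{N\times D}$ has independent standard Gaussian entries and the Lipschitz function $g$ acts on each coordinate. Given $F$, the training points $\mathcal D=(\xi^\mu)_{\mu\le P}$ and an auxiliary point $X'=g(Fz'/\sqrt D)$ are independent copies of $X$. Expectations include $F$ unless stated otherwise.

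Let $k\le\infty$ be the least number of closed intervals that cover $\mathbb R$ and on each of which $g$ is monotone. We set
$$\kappa=\frac{a}{1-a}\log\frac{240k}{a^2},\qquad\beta=\min\{\alpha,\kappa\}.\tag{1}$$
The limit $N\to\infty$ is always taken first, with $g$, $a$ and $\alpha$ fixed.

## 3 Diffusion Models and Their Three Times

The forward process at time $t$ is $Y_t=X+\sqrt t\,W$ with $W\sim\mathcal N(0,I_N)$. The reverse process runs from large to small $t$. Put $Z_t(y)=\mathbb E_{z'}e^{-\|y-X'\|^2/2t}$ and
$$\begin{aligned}
I_N(t)&=-\tfrac12-\tfrac1N\mathbb E\log Z_t(Y_t)=\tfrac1N I(X;Y_t\mid F),\\
K_N(t)&=-\tfrac1N\mathbb E\log Z_t(X),\\
\Phi_N(t)&=\tfrac1N\mathbb E\log\sum_{\mu\le P}e^{-\|X-\xi^\mu\|^2/2t}.
\end{aligned}$$

As functions of $1/t$, the quantities $I_N$, $K_N$ and $\frac1N\log P-\Phi_N$ are concave, nonnegative, nondecreasing and at most $C/t$. For the last two this follows from the convexity of log-partition functions and Jensen's inequality. For $I_N$ it follows from the identity [8]
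$$\frac{d}{d(1/t)}I(X;Y_t)=\frac12\,\mathbb E\|X-\mathbb E[X\mid Y_t]\|^2.\tag{2}$$
We may therefore fix a subsequence along which the three functions converge locally uniformly to $I$, $K$ and $\Phi$. Our results hold for every such subsequence.

The collapse and onset criteria of [1] are $I=\alpha$ and $K=\alpha$. Accordingly,
$$t_c=\inf\{t>0:I(t)<\alpha\},\qquad t_o=\inf\{t>0:K(t)<\alpha\}.$$
Let $p_t^{emp}$ be the noised empirical density. The time-dependent part of the KL divergence, as defined in [1], is
$$L(t)=-\lim\tfrac1N\mathbb E\log p_t^{emp}(X)=\alpha-\Phi(t)+\tfrac12\log(2\pi t).$$
We write $t_g$ for any minimizer of $L$.

Since $\sum w_\mu^\lambda\le(\sum w_\mu)^\lambda$ for $\lambda\ge1$,
$$\Phi(t)\le(s/t)\,\Phi(s)\qquad(t\le s).\tag{3}$$
Hence a minimizer exists if $\Phi$ is negative somewhere. Otherwise $L\to-\infty$ as $t\to0$, and we set $t_g=0$. Ratios of times refer to models with $t_c>0$.

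## 4 The Random Energy Model Formalism

### 4.1 Free Energies of a General Manifold

The following two lemmas are proved in Appendices A and B.

**Lemma 1.** *For each $t>0$, the variances of $\log Z_t(X)$ and $\log Z_t(Y_t)$ are $O(N)$. Moreover $\Phi(t)\le\alpha-K(t)$, with equality whenever $K(t)<\alpha$.*

**Lemma 2.** *If $k<\infty$, then for all $T\ge\tau>0$,*
$$K(\tau)-K(T)\le A+\frac a2\log\frac T\tau,\qquad A=a\log\frac{72k}{a^{3/2}}.$$

The Lipschitz constant of $g$ does not enter Lemma 2.

### 4.2 Manifolds That Imitate Random Codes

Let $\nu_0,\dots,\nu_n$ be laws on $\mathbb R$ with finite variance. Define
$$Q_\nu(x)=\int e^{-(x-x')^2/2t}\,\nu(dx'),\qquad c_\nu(t)=-\int\log Q_\nu\,d\nu_0.$$
Let $c_*(t)$ be the minimum of $c_\nu(t)$ over mixtures $\nu$ of $\nu_0,\dots,\nu_n$. Let $\iota(t)$ be the mutual information of the scalar Gaussian channel with input law $\nu_0$ and noise variance $t$.

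**Proposition 3.** *Fix $R>\alpha$, $\delta>0$ and a finite set of times. For every sufficiently small $a$ there is a bounded Lipschitz $g$ with $\kappa\le R+\delta$ such that, at each of these times:*

*(a) $\min\{R,\iota(t)\}-\delta\le I(t)\le\iota(t)+\delta$;*

*(b) $K(t)\ge\min\{R,c_*(t)\}-\delta$ and $\Phi(t)\le\alpha-c_*(t)+\delta$;*

*(c) $K(t)\le c_{\nu_j}(t)+\delta$ for each $j$ with $c_{\nu_j}(t)<R$.*

The proof is in Appendix C. Fast oscillations of $g$ make the coordinates of a typical point look like independent draws from $\nu_0$. Latent vectors of small norm see other parts of $g$ and produce coordinates with law $\nu_j$. They have probability $e^{-O(a\log(1/a))N}$, so when $a$ is small they occur in the training set at almost no cost in the exponent.

Non-monotone and periodic maps have been used before to obtain good codes from random projections [4, 10]. The rare components are the additional ingredient here.

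## 5 Memorization: Onset and Collapse

**Theorem 4.** *Every model satisfies $t_c\le t_o\le4t_c$. Neither constant can be improved, even if $a$ is required to be arbitrarily small.*

*Proof.* The inequalities follow from
$$K(4t)\le I(t)\le K(t).\tag{4}$$
For finite mixtures these are the bounds of [12]. We recall the argument, conditionally on $F$.

The function $\|W\|^2/2+\log Z_t(X+\sqrt tW)$ is convex in $W$, so Jensen's inequality gives $I_N\le K_N$. Next, let $\varphi$ be the density of $\sqrt tW$, let $p_t$ be that of $Y=Y_t$, and put $s(y)=\mathbb E_{z'}\varphi(y-X')^{1/2}$. Then
$$Z_{4t}(X)=\mathbb E[s(Y)\varphi(Y-X)^{-1/2}\mid X],\qquad s(Y)=p_t(Y)\,\mathbb E[\varphi(Y-X)^{-1/2}\mid Y].$$
Applying Jensen's inequality to both identities gives $\mathbb E\log Z_{4t}(X)\ge\mathbb E\log p_t(Y)-\mathbb E\log\varphi(Y-X)$. This is the first inequality in (4).

For the constant $4$, take $n=0$, $\nu_0$ uniform on $\{\pm1\}$, and $\alpha=\log2-\eta$ with $\eta\to0$. Here $c_*(t)=\log2-\log(1+e^{-2/t})$, which equals $\alpha$ at $t=(2+o(1))/\log(1/\eta)$. The conditional entropy $\log2-\iota(t)$ is at least $\log2$ times the error probability of the channel, and that probability is $e^{-(1+o(1))/2t}$. Thus $\iota(t)<\alpha$ at some $t=(1/2+o(1))/\log(1/\eta)$. Parts (a) and (b) of Proposition 3 give $t_o/t_c\ge4-o(1)$.

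For the constant $1$, Theorem 7 below gives ratios arbitrarily close to $(e^{2\alpha}-1)/2\alpha$ when $\alpha\le1/2$. Let $\alpha\to0$. ∎

## 6 Generalization in the Worst Case

### 6.1 Generalization Time: Bounds for Every Activation

**Theorem 5.** *For every Lipschitz $g$, every $\alpha>0$ and every $a\in(0,1)$,*
$$t_g\le2\sinh(2\beta)\,t_c,\qquad t_g\le\Psi(\beta)\,t_o.$$

The proof uses the following lemma, established in Appendix D. It expresses that above $t_c$ the training set can imitate a draw from the true posterior.

**Lemma 6.** *Let $\tau>t_c$, and let $m\in[0,1]$ be a limit point of $\frac1{N\tau}\mathbb E\|X-\mathbb E[X\mid Y_\tau,F]\|^2$. For all $s>0$ and $M>1$,*
$$\Phi(s)\ge-\frac12\log\Big(1-\frac m2\Big)-\frac{m\tau}s,\tag{5}$$
$$m\le\frac M{M-1}\Big(1-e^{-2(I(\tau)-I(M\tau))}\Big).\tag{6}$$

*Proof of Theorem 5.* Assume $t_g>0$ and put $S=\Phi(t_g)+1/2$.

*Step 1: the tangent at the minimum.* The function $b\mapsto\Phi(1/b)$ is convex, and $\Phi(1/b)+\frac12\log b$ is maximal at $b=1/t_g$. The slope of $\Phi(1/b)$ at that point is therefore $-t_g/2$. Consequently
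$$\Phi(t)\ge S-\frac{t_g}{2t}\quad\text{for all }t,\qquad L(t_g)=\alpha-S+\frac12\log(2\pi e\,t_g).\tag{7}$$
Letting $t\to\infty$ gives $S\le\alpha$. Comparing (7) with (3) for $t<t_g=s$ gives $S\ge0$.

*Step 2: comparison with the collapse time.* Let $\tau>t_c$. We have $m>0$, since otherwise (5) makes $L$ unbounded below. Apply (5) at $s=2m\tau$ and use $L(t_g)\le L(s)$. This yields
$$t_g\le e^{2S}\big(1-(1-m)^2\big)\tau.\tag{8}$$
In particular $t_g\le e^{2S}t_c$. Hence $t_c>0$, $I(t_c)=\alpha$ and $K(t_o)=\alpha$. Letting $M\to\infty$ in (6) gives $m\le1-e^{-2\alpha}$.

*Step 3: replacing $\alpha$ by $\kappa$.* Suppose $k<\infty$. Since $144\sqrt e<240$, definition (1) gives
$$(1-a)\kappa\ge A+\frac a2\log\frac{4e}a.\tag{9}$$
Take $T=e^{2S}t_c/a$, so that $T\ge t_c$ and $t_g/T\le a$. By (4), $K(t_c)\ge\alpha$. Then (7) and Lemmas 1 and 2 give
$$S\le\Phi(T)+\frac a2\le K(t_c)-K(T)+\frac a2\le A+aS+\frac a2\log\frac ea.$$
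Thus $S\le\kappa$.

Now set $M=e^{2\kappa}/a$. Lemma 2 and (9) show that
$$K(t)-K(4Mt)\le\kappa-a/2\qquad\text{for all }t>0.\tag{10}$$
By (4), the same bound holds for $I(\tau)-I(M\tau)$. Since $e^{-2\kappa+a}\ge e^{-2\kappa}+1/M$, inequality (6) gives
$$m\le\frac{1-e^{-2\kappa}-1/M}{1-1/M}\le1-e^{-2\kappa}.$$

Whether or not $k$ is finite, we now have $S\le\beta$ and $1-m\ge e^{-2\beta}$. Inserting these in (8) and letting $\tau\downarrow t_c$ proves the first claim.

*Step 4: comparison with the onset time.* Lemma 1 and continuity give $\Phi(t_o)=0$. Hence $L(t_g)\le L(t_o)$ reads $t_g\le e^{2S-1}t_o$. This settles the case $\beta\ge1/2$.

If $\beta<1/2$, it shows that $t_g<t_o$. Convexity in $1/t$ then gives
$$\frac{t_g}2\le\frac{\Phi(T)}{1/t_o-1/T}\qquad(T>t_o).$$
Letting $T\to\infty$ yields $t_g\le2\alpha t_o$. If $k<\infty$, take $T=Mt_o$ instead. By Lemma 1 and (10), $\Phi(T)\le\kappa-a/2\le\kappa(1-1/M)$, so $t_g\le2\kappa t_o$. ∎

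We have $2\sinh2\beta<1$ exactly when $\beta<\frac12\log\frac{1+\sqrt5}2=0.2406\ldots$. For $k=1$ and $a\le1/60$, definition (1) gives $\kappa<0.232$. Thus every monotone Lipschitz activation, including the two used in [1], satisfies $t_g<t_c$ in this range. Moreover $t_g/t_c=O(a\log(1/a))$ as $a\to0$, uniformly in such $g$ and in $\alpha$.

### 6.2 Reversing the Order: Generalizing before the Onset

**Theorem 7.** *Fix $\alpha>0$ and $\epsilon>0$. For every sufficiently small $a$ there is a bounded Lipschitz $g$ with $\kappa\le\alpha+\epsilon$ such that*
$$|t_g-1|\le\epsilon,\qquad\Big|t_c-\frac1{e^{2\alpha}-1}\Big|\le\epsilon,\qquad\Big|t_o-\frac1{\Psi(\alpha)}\Big|\le\epsilon.$$
*Moreover $L(t)\ge L(t_g)+c$ whenever $|t-1|\ge\epsilon$, where $c>0$ depends only on $\alpha$ and $\epsilon$.*

The mechanism is as follows. Typical points resemble standard Gaussian vectors, while a rare fraction of the training set lies near the origin. Noise of variance $1$ turns these rare points into a better model of the typical ones than any narrow kernel provides. For $\alpha>1/2$, a second rare component delays the onset as much as possible. It is a slight shift of the optimal reproduction law in Gaussian rate–distortion theory.

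*Proof.* We may assume that $\epsilon$ is small. Take $\nu_0=\mathcal N(0,1)$, let $\nu_1$ be the point mass at $0$, and put $R=\alpha+\epsilon/2$. If $\alpha>1/2$, add $\nu_2=\mathcal N(v,1-s)$. Here $s<1$ lies in $(e^{1-2\alpha},e^{1-2\alpha}+\epsilon)$, and $v\ne0$ is so small that
$$c_{\nu_2}(s)=\tfrac12(1+v^2-\log s)<\alpha.$$
We apply Proposition 3 at the times named below and on a fine grid, with $\delta$ sufficiently small.

*Collapse and onset.* Since $\iota(t)=\frac12\log(1+1/t)$, part (a) at the times $(e^{2\alpha}-1)^{-1}\pm\epsilon$ locates $t_c$. Part (c) gives $t_o\le1/\Psi(\alpha)+\epsilon$. For $\alpha\le1/2$ we use $c_{\nu_1}(t)=1/2t$ at $t=1/(2\alpha)+\epsilon$, and for $\alpha>1/2$ we use $c_{\nu_2}(s)<\alpha$.

*The value at $t=1$.* Let $L_0=\frac12\log(2\pi e)$, and fix $T\ge1$ with $1/2T<\alpha$. Part (c) and Lemma 1 give $\alpha-\Phi(T)\le1/2T+\delta$. By concavity in $1/t$, we get $\alpha-\Phi(1)\le1/2+T\delta$. Therefore
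$$L(1)\le L_0+T\delta.\tag{11}$$

*The other values.* With $\nu$ ranging over mixtures of the $\nu_j$,
$$c_*(t)+\tfrac12\log(2\pi t)=L_0+\Gamma(t),\qquad\Gamma(t)=\min_\nu D_{KL}\big(\nu_0\,\|\,\nu*\mathcal N(0,t)\big).$$
The function $\Gamma$ is continuous, and it vanishes only at $t=1$. Indeed, by characteristic functions a zero requires $t\le1$ and $\nu=\mathcal N(0,1-t)$. If $t<1$, the zero mean excludes $\nu_2$ and the absence of an atom excludes $\nu_1$. This leaves $\nu=\nu_0$, which is impossible.

For $t\ge e^3$ we have $L(t)\ge L_0+1$, because $\Phi\le\alpha$. At $t_0=e^{-2\alpha-3}$ we have $c_*(t_0)\ge\alpha+2$, so part (b) gives $\Phi(t_0)\le-1$. By (3), $L(t)\ge t_0/t+\frac12\log(2\pi t)$ for $t\le t_0$. Hence $L\ge L_0+1$ below some $t_1>0$ that depends only on $\alpha$.

On $[t_1,e^3]$, part (b) on the grid and the monotonicity of $\Phi$ give $L\ge L_0+\Gamma-2\delta$. On the part of this interval where $|t-1|\ge\epsilon$, the function $\Gamma$ has a positive minimum. Comparison with (11) proves the claims on $t_g$ and $L$.

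Finally, Theorem 5 gives $t_o\ge t_g/\Psi(\alpha)$. Running the argument with a smaller $\epsilon$ completes the proof. ∎

**Corollary 8.** *Fix $\beta_0>0$ and $a_0\in(0,1]$. Among models with $a<a_0$, take suprema either over those with $\alpha\le\beta_0$ or over those with $\kappa\le\beta_0$. In both cases*
$$\sup\frac{t_g}{t_o}=\Psi(\beta_0),\qquad e^{2\beta_0}-1\le\sup\frac{t_g}{t_c}\le e^{2\beta_0}-e^{-2\beta_0}.$$
*As $\beta_0\to0$, the second supremum is $(4+o(1))\beta_0$.*

*Proof.* The displayed claims follow from Theorem 5 and from Theorem 7 with $\alpha\uparrow\beta_0$.

For the last claim, apply Proposition 3 with $n=0$, $\nu_0=\mathcal N(0,1)$, and $\alpha<R$ both just below $\beta_0$. Then $c_*(t)=\frac12\log(1+1/t)+\frac1{2(1+t)}$. At $t=\alpha^{-1/2}$, part (b) shows that $\Phi(t)<0$, so $t_g>0$. By (7), $S\ge0$ and part (b) again,
$$t_g\ge2t\,(c_*(t)-\alpha-\delta)=2-o(1).$$
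Part (a) gives $t_c=(1+o(1))/2\alpha$. ∎

## 7 Conclusions

Within the HMM with Lipschitz activations, the ordering proposed in [1] is governed by the sample size and by the number of oscillations.

- The inequality $t_g<t_c$ holds whenever $\beta\le0.24$. It fails for suitable models at every $\alpha>\frac12\log2$. Stopping anywhere in the memorization phase then costs an additional KL divergence proportional to $N$.
- The best stopping time can precede the onset if and only if $\alpha>1/2$. As $a\to0$, the least number of monotone pieces with which this can happen is $\exp((1+o(1))/2a)$.
- A small latent dimension is not enough to make $t_g/t_c$ small. It is enough when also $a\log k\to0$. Our examples thus agree with the computations of [1] for linear and tanh activations.

The supremum of $t_g/t_o$ is determined exactly, whereas that of $t_g/t_c$ is determined up to an additive term smaller than $1$. Our examples require small $a$, and we have not decided whether a monotone activation can reverse the ordering when $a>1/60$.

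## Appendix A. Self-Averaging: Proof of Lemma 1

For the variance bound we may assume, by uniform approximation with the same Lipschitz constant, that $g$ is smooth. Let $Y$ be $X$ or $Y_t$. Write $\langle\cdot\rangle$ for the Gibbs average over $z'$ associated with $Z_t(Y)$. The chain rule and Cauchy–Schwarz bound the squared gradient of $\log Z_t(Y)$ in $(F,z,W)$ by
$$C\,\langle\|Y-X'\|^2\rangle\Big(1+\frac{\|F\|_{op}^2+\|z\|^2+\langle\|z'\|^2\rangle}{D}\Big),$$
where $C$ depends on $g$ and $t$.

Let $H\ge0$ be the relative entropy of the Gibbs measure with respect to the Gaussian prior. By Jensen's inequality,
$$\frac{\langle\|Y-X'\|^2\rangle}{2t}+H=-\log Z_t(Y)\le B:=\frac{\mathbb E_{z'}\|Y-X'\|^2}{2t}.$$
The variational formula for relative entropy gives $\langle\|z'\|^2\rangle\le4H+2D\log2$. The variables $B/N$, $\|F\|_{op}^2/D$ and $\|z\|^2/D$ have second moments bounded in $N$. The Gaussian Poincaré inequality now gives variance $O(N)$.

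Given $(F,X)$, the sum $\Sigma=\sum_\mu e^{-\|X-\xi^\mu\|^2/2t}$ has mean $PZ_t(X)$. Jensen's inequality gives $\Phi\le\alpha-K$. The terms are independent and lie in $[0,1]$, so the conditional variance is at most the mean. If $K(t)<\alpha$, this mean diverges in probability, and $\Sigma/(PZ_t(X))\to1$ in probability. Finally, $\frac1N\log\Sigma$ is uniformly integrable, since $-\|X-\xi^1\|^2/2t\le\log\Sigma\le\log P$. ∎

## Appendix B. Effective Dimension: Proof of Lemma 2

We use a compression argument in the manner of [13]. Fix $F$, let $f_i$ be the rows of $F/\sqrt D$, and put $\eta=\sqrt{a\tau}/2$.

For a latent vector $z$, let $\ell_i=\lfloor X_i/\eta\rfloor$, and let $p_i$ be the first monotone piece containing $f_i\cdot z$. The set
$$J_i=\{u\in p_i:\ \ell_i\eta\le g(u)\le(\ell_i+1)\eta\}$$
is a closed interval. Let $\hat z$ be the point of least norm in the polyhedron $\{y:f_i\cdot y\in J_i\text{ for all }i\}$. It lies in the span of the rows whose constraints are active at $\hat z$. Choose a basis of that span among these rows, indexed by a set $\mathcal B$ with $|\mathcal B|\le D$.

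The *label* of $z$ records $\mathcal B$ and, for each $i\in\mathcal B$, the piece $p_i$, the level $\ell_i$, and which endpoint of $J_i$ is active. The label determines $\hat z$. Two latent vectors with the same label therefore have images that differ by at most $2\eta$ in each coordinate. If $\pi(z)$ is the probability of the label of $z$, then
$$Z_\tau(X)\ge\pi(z)\,e^{-2N\eta^2/\tau}=\pi(z)\,e^{-aN/2}.$$
By Jensen's inequality,
$$\mathbb E_z\log\frac{Z_T(X)}{Z_\tau(X)}\le\frac{aN}2+\log\mathbb E_{z'}\mathbb E_z\frac{e^{-\|X-X'\|^2/2T}}{\pi(z)}.$$

For fixed $z'$, the inner expectation is at most the sum, over labels, of the supremum of the numerator on that label. Keeping only the coordinates in $\mathcal B$, we bound this sum by
$$\sum_{|\mathcal B|\le D}\ \prod_{i\in\mathcal B}\Big(2k\sum_{\ell\in\mathbb Z}\ \sup_{x\in[\ell\eta,(\ell+1)\eta]}e^{-(x-X_i')^2/2T}\Big)\le\Big[\frac ea\cdot2k\Big(3+\frac{\sqrt{2\pi T}}\eta\Big)\Big]^{aN}.$$
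Now use $3+\sqrt{2\pi T}/\eta\le(3+\sqrt{8\pi})\sqrt{T/(a\tau)}$ and $2e^{3/2}(3+\sqrt{8\pi})<72$, and average over $F$. ∎

## Appendix C. Oscillating Activations: Proof of Proposition 3

### C.1 Construction

We have $0\le-\log Q_\nu(x)\le(x^2+\int y^2d\nu)/t$. It follows that $c_\nu$, $c_*$ and $\iota$ are continuous in the laws for the quadratic Wasserstein distance.

We may thus assume that $\nu_j$ is the image of the uniform law on $[0,1]$ under a Lipschitz function $G_j$ that has at most three monotone pieces and satisfies $G_j(0)=G_j(1)=0$. To obtain $G_j$, approximate the quantile function in $L^2$ by a monotone Lipschitz function, and join it linearly to zero on two short end intervals.

Put $\omega=e^{R/a}$ and divide $\mathbb R$ into cells $[\ell/\omega,(\ell+1)/\omega)$. If $|\ell|/\omega<1/a$, let $j\le n$ be the largest index with $|\ell|/\omega<a^{2j-1}$, and set
$$g(u)=G_j(\omega u-\ell)$$
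on that cell. Set $g=0$ on all other cells. Then $g$ is Lipschitz and $\|g\|_\infty$ is bounded independently of $a$. Also $k\le6\omega/a+5$, so $\kappa\le R+\delta$ for small $a$.

In this appendix, $o(1)$ denotes a term that vanishes when $N\to\infty$ and then $a\to0$. "With high probability" refers to $N\to\infty$ at fixed small $a$.

### C.2 Decoupling

Divide all lengths in latent space by $\sqrt D$, and put $\rho_j=a^{2j}$ and $\theta=1/(a\omega)$. A vector has *type $j$* if its length lies in $[\rho_j/2,2\rho_j]$. A pair or triple is *regular* if each member has length at most $a^{-3/4}$ and lies at distance at least $\theta$ from the span of the others.

Fix a regular family and project it on a random row of $F/\sqrt D$. Each projection has conditional standard deviation at least $\theta$ given the others. Hence each partial derivative of their joint density has $L^1$ norm at most $1/\theta$. Averaging this density over cells, one coordinate at a time, changes it by at most $3/(\omega\theta)=3a$ in $L^1$.

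After this averaging, the positions within cells are independent, uniform, and independent of the cell indices. Each projection falls in a cell carrying one of the functions $G_j$ with probability $1-o(1)$. For a vector of type $j$, that function is $G_j$ with probability $1-o(1)$.

Let $z$ have type $0$. We obtain the following, uniformly and up to $o(1)$ in total variation.

- **(D1)** For a regular pair $(z,z')$, the law of $(X_i,X_i')$ is $\nu_0\otimes\nu$ for some mixture $\nu$ of the $\nu_j$. If $z'$ has type $j$, then $\nu=\nu_j$.
- **(D2)** For a regular triple with $z',z''$ of type $j$, the law of $(X_i,X_i',X_i'')$ is $\nu_0\otimes\nu_j\otimes\nu_j$.

Given the latent vectors, different coordinates $i$ are independent.

If $z$ is fixed of type $0$ and $z',z''$ are independent with law $\mathcal N(0,\rho_j^2I_D)$, then
$$\mathbb P(\text{the pair or triple is not regular})\le e^{-N(R-o(1))}.\tag{12}$$
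Indeed, the Gaussian density bound shows that $z'$ or $z''$ lies within $\theta$ of a given plane with probability at most $(C\theta/\rho_j)^{D-2}=e^{-N(R-o(1))}$. For the distance of $z$ from the span of the others, rotation invariance lets us replace $z$ by a standard Gaussian vector rescaled to the same length. This only changes $C$. Lastly, a length exceeds $a^{-3/4}$ with probability at most $2^{D/2}e^{-Da^{-3/2}/4}\le e^{-RN}$.

The vector $z$ has type $0$ with high probability, and we condition on such a $z$ from now on.

### C.3 First Moment

Write $w_\nu(x,x')=e^{-(x-x')^2/2t}/Q_\nu(x)$, and let $\nu_*$ attain $c_*(t)$. Differentiating $c_\nu$ at $\nu_*$ in the direction of $\nu_j$ gives
$$\int w_{\nu_*}\,d(\nu_0\otimes\nu_j)\le1.$$
By (D1), every regular pair therefore satisfies $\mathbb E_F\prod_iw_{\nu_*}(X_i,X_i')\le e^{o(1)N}$. By the law of large numbers, $\prod_iQ_{\nu_*}(X_i)=e^{-N(c_*+o(1))}$ with high probability.

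Markov's inequality now bounds the contribution of regular pairs to $Z_t(X)$ by $e^{-N(c_*-o(1))}$, with high probability. By (12), the other pairs contribute at most $e^{-N(R-o(1))}$. Since $R>\alpha$, all $P$ pairs formed by $z$ and a training latent vector are regular with high probability. The same argument then bounds the empirical sum $\Sigma$ by $Pe^{-N(c_*-o(1))}$. As $g$ is bounded, these estimates pass to expectations of logarithms. This proves (b).

For (a), let $\zeta$ be a standard Gaussian variable. The function $\mathbb E_\zeta w_{\nu_0}(x+\sqrt t\zeta,x')$ is bounded on the range of $g$. Its average over $x\sim\nu_0$ is $1$ for every $x'$, because $x+\sqrt t\zeta$ has density $Q_{\nu_0}/\sqrt{2\pi t}$. As above, regular pairs contribute at most $e^{-N(\iota+1/2-o(1))}$ to $Z_t(Y_t)$ with high probability.

For the other pairs, use (12), Markov's inequality and the identity
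$$\mathbb E_W\,e^{\|W\|^2/2-\|Y_t-X'\|^2/2t}=1.$$
Their contribution is at most $e^{-N(R+1/2-o(1))}$. Lemma 1 then gives the lower bound in (a).

The upper bound follows from $I(X;Y_t\mid F)\le\sum_iI(X_i;(Y_t)_i)$, since $X_i$ is bounded and its law is within $o(1)$ of $\nu_0$.

### C.4 Second Moment

Suppose $c=c_{\nu_j}(t)<R$, and fix $0<\gamma<\min\{\delta,R-c\}$. Let $\mathcal E$ be the event $\prod_iQ_{\nu_j}(X_i)\ge e^{-N(c+\gamma)}$. Draw $z'$ from $\mathcal N(0,\rho_j^2I_D)$, and call it *admissible* if it has type $j$ and $(z,z')$ is regular. Define
$$U=\mathbf 1_{\mathcal E}\;\mathbb E_{z'}\Big[\mathbf 1_{\{z'\text{ admissible}\}}\prod_iw_{\nu_j}(X_i,X_i')\Big].$$
The standard Gaussian density is at least $\rho_j^D$ times the density of $z'$, and $\rho_j^D=e^{-o(1)N}$. Hence
$$Z_t(X)\ge e^{-N(c+\gamma+o(1))}\,U.\tag{13}$$

With respect to $\nu_0\otimes\nu_j$, the function $w_{\nu_j}$ is a probability density whose first marginal is $\nu_0$. For admissible $z'$, tilt the law of each row by $w_{\nu_j}$. By (D1), each normalizing factor is $1+o(1)$, and the tilted mean of $-\log Q_{\nu_j}(X_i)$ is $c+o(1)$. By Chebyshev's inequality, $\mathcal E$ has tilted probability tending to $1$. Therefore $\mathbb E_FU\ge e^{-o(1)N}$.

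In $\mathbb E_FU^2$, regular triples contribute at most $e^{o(1)N}$ by (D2). On the other triples, bound the second product by $e^{N(c+\gamma)}$ using $\mathcal E$, and apply (D1) to the first product. By (12), they contribute at most $e^{N(c+\gamma-R+o(1))}\le1$.

The Paley–Zygmund inequality and (13) now give
$$\mathbb P_F\big(\log Z_t(X)\ge-N(c+\gamma+o(1))\big)\ge e^{-o(1)N}.$$
Changing one row of $F$ changes $\log Z_t(X)$ by at most $2\|g\|_\infty^2/t$. By the bounded differences inequality, an excess of $xN$ over the mean has probability at most $e^{-c'x^2N}$, where $c'>0$ does not depend on $a$. Consequently
$$\mathbb E_F\log Z_t(X)\ge-N(c+\gamma+o(1)),$$
uniformly over $z$ of type $0$. The remaining $z$ contribute a negligible amount because $g$ is bounded. This proves (c). ∎

## Appendix D. Posterior Sampling from the Training Set: Proof of Lemma 6

Work along a further subsequence that realizes $m$, and write $Y=Y_\tau$. Given $(F,Y)$, let $\tilde X$ be a posterior sample independent of $X$. Exchangeability and the parallelogram identity give
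$$\frac1N\mathbb E\|X-\tilde X\|^2\to2m\tau,\qquad\frac1N\mathbb E\Big\|Y-\frac{X+\tilde X}2\Big\|^2\to\Big(1-\frac m2\Big)\tau.\tag{14}$$

We imitate $\tilde X$ by rejection sampling, as in channel simulation [9]. The posterior has density $r(x)=e^{-\|Y-x\|^2/2\tau}/Z_\tau(Y)$ with respect to the data law. Choose $\gamma$ with $I(\tau)<\gamma<\alpha$. By Lemma 1, $\frac1N\log r(X)\to I(\tau)$ in probability. Thus the posterior mass $q$ of $\{r\le e^{\gamma N}\}$ tends to $1$ in probability.

Accept each $\xi^\mu$ independently with probability $e^{-\gamma N}r(\xi^\mu)\mathbf 1\{r(\xi^\mu)\le e^{\gamma N}\}$. Given $(F,X,Y)$, no point is accepted with probability at most $\exp(-Pqe^{-\gamma N})$. Conditionally on success, the first accepted point has density at most $1/q$ with respect to the posterior.

Take $\epsilon_N\to0$ with $\mathbb P(q<1-\epsilon_N)\to0$. Let $V$ be the first accepted index if one exists and $q\ge1-\epsilon_N$, and let $V=1$ otherwise. By Cauchy–Schwarz, the exceptional event contributes $o(N)$ to the second moments. Hence the limits in (14) remain upper bounds when $\xi^V$ replaces $\tilde X$.

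Put $\mathcal G=(F,X,\mathcal D)$. Given $\mathcal G$, the vector $Y$ is Gaussian with covariance $\tau I_N$. Since Gaussians maximize entropy at a given second moment,
$$H(V\mid\mathcal G)\ge h(Y\mid\mathcal G)-h(Y\mid V,\mathcal G)\ge-\frac N2\log\Big(1-\frac m2\Big)-o(N).$$
The Gibbs variational principle, applied to the conditional law of $V$, gives
$$N\Phi_N(s)\ge H(V\mid\mathcal G)-\frac{\mathbb E\|X-\xi^V\|^2}{2s}.$$
This proves (5).

For (6), we use Costa's theorem [5]: for any $X$ in $\mathbb R^N$ with finite second moment, $\exp(\frac2Nh(X+\sqrt tW))$ is concave in $t>0$. Fix $F$, and let $I_F$ and $m_F$ be the corresponding conditional quantities at size $N$. Then $te^{2I_F(t)}$ is concave. By (2), its derivative at $\tau$ is $e^{2I_F(\tau)}(1-m_F)$. Comparing this derivative with the chord from $\tau$ to $M\tau$ gives
$$m_F\le\frac M{M-1}\Big(1-e^{-2(I_F(\tau)-I_F(M\tau))}\Big).$$
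Average over $F$, using the concavity of $1-e^{-2x}$, and let $N\to\infty$. ∎
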